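# The width needed to unfold a hidden manifold: a Gaussian error floor for random teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data produced by a generative network lie near a curved manifold, yet the error of neural networks trained on them is often predicted by a Gaussian model with the same covariances. We ask when a network can do better than this model allows. We consider generators of fixed depth with smooth or ReLU activations, widths at most proportional to the latent dimension $D$, and *arbitrary* weights of bounded spectral norm. Inputs carry a fixed amount of noise, and labels are a Lipschitz function of finitely many random latent directions. We prove that every predictor whose first layer has $K=o(D)$ neurons has, asymptotically, at least the Bayes squared error of the Gaussian model, and that this floor is attained. Its weights, later layers, training algorithm and sample size are unrestricted. For smooth generators the possible gain over the floor is $O\big(\frac KD\log\frac{eD}K\big)+o(1)$. For the one-layer hidden manifold model with a smooth, bi-Lipschitz, non-affine folding function and incoherent features, the noise can be removed, and this order is exact for a linear teacher. Finally, randomly initialised networks of width proportional to $D$, with smooth activations, centred layers and bounded spectral norms, obey the same floor until their weights have moved by a finite fraction of their norm. Gradient flow needs a time at least of order $D$ to get there.

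## I. Introduction

Natural inputs are believed to lie near curved manifolds of lower dimension. Goldt, Mézard, Krzakala and Zdeborová [1] turned this picture into a solvable model, the hidden manifold model (HMM). A Gaussian latent vector $\mathbf c\in\mathbb R^D$ is folded into an input $x=f(F\mathbf c)\in\mathbb R^N$, and a random teacher computes the label from $\mathbf c$.

Their solution rests on the Gaussian Equivalence Property (GEP). If the weights of the student satisfy a balance condition, its finitely many pre-activations behave as if $x$ were a linear image of $\mathbf c$ plus independent Gaussian noise. The same replacement predicts learning curves on data from deep, trained generators [2, 3].

This success has a puzzling side. The "noise" of the Gaussian model stands for a deterministic function of $\mathbf c$. If the generator is injective, the label can be computed from the input without error. The Gaussian model instead has a positive Bayes error, which we call the *Gaussian floor*. What does a network need in order to use the folding of the manifold and go below this floor? The candidates are unbalanced weights, more data, a better algorithm, depth and width.

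### A. Main results

We show that for random teachers the first four are of no use without the last. Throughout, the generator has fixed depth, widths $O(D)$, smooth or ReLU-like activations and bounded spectral norms (Sec. II).

Our key result is the *Linear Sufficiency Property* of Sec. III. For noisy inputs, once the least-squares linear estimates of the teacher's fields are known, no $o(D)$ further linear measurements of the input change the posterior of these fields asymptotically. The statement is uniform over all measurements, including those chosen with knowledge of the teacher. It determines the best error of all networks with a narrow first layer, of any depth, through a single number computed from covariances. For the regular one-layer HMM defined in Sec. II, it holds without noise.

Sec. IV treats extensive width. For the noise-free regular HMM with a linear teacher, the best gain from $K$ neurons is of order exactly $\frac KD\log\frac{eD}K$, so the condition $K=o(D)$ is sharp. We then show that width is not enough by itself. A smooth, centred network of proportional width and bounded norms cannot beat the floor within distance $o(\sqrt D)$ of its random initialisation.

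### B. Further related work

*Gaussian equivalence.* The GEP was proved in [2] for one-layer generators, with error bounds that depend on the weights of generator and student. It was tested there numerically for deep generators. Universality of empirical risk minimisation with a fixed number of delocalised weight vectors was established in [4, 5]. Deep random features are treated in [6], a failure of equivalence at quadratic scaling in [7], and training dynamics in [8, 9]. These works describe particular estimators or algorithms. We do not compute learning curves. We instead optimise over all weights and read-outs, for up to $o(D)$ neurons, and in the noisy case we require no randomness or incoherence of the generator.

*Learning beyond second moments.* Networks are observed to use Gaussian statistics of their inputs first and higher-order statistics later [10, 11]. The second stage can come with localised weights [12]. Zhou, Barbier and Goldt [13] raise the question of how data structure shapes learning in extensive-rank networks, which can capture more of it than narrow ones. Our results quantify this difference. The bound of Sec. IV B is related to the limits of random features on isotropic inputs [14], but allows every layer to be trained.

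*Projections and Stein's method.* Typical projections of high-dimensional vectors are nearly Gaussian [15], and regressions on them are nearly linear [16]. Here we condition on many *worst-case* projections. Our tools are the Malliavin–Stein method [17], Chatterjee's second-order Poincaré argument [18], and the use of Stein's equation to prove asymptotic independence, as in Pimentel [19]. The estimate that we add is Lemma A.1.

### C. Learning setup

The test error of a predictor $\phi$ is $\epsilon_g(\phi)=\frac12\mathbb E[\phi(x)-y]^2$. Here $\mathbb E$ averages over a fresh sample, and $\mathbb E_T$ will average over the teacher. The best error with $K$ first-layer neurons is

$$
\epsilon^*_K=\inf\big\{\epsilon_g(\phi):\ \phi(x)=\Phi(Wx),\ W\in\mathbb R^{K\times N},\ \Phi\text{ measurable}\big\}. \tag{1}
$$

The infimum is taken after the teacher has been drawn. It therefore bounds every network whose only access to the input is a linear first layer of width $K$, however it was trained.

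We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\mathcal W_1$ for the Wasserstein distance. The letters $Z,Z'$ denote independent standard Gaussian vectors.

## II. The deep hidden manifold model

Let $\mathbf c\sim\mathcal N(0,I_D)$ and $\zeta\sim\mathcal N(0,I_N)$ be independent, and set

$$
z_1=F_1\mathbf c+b_1,\qquad z_{\ell+1}=F_{\ell+1}f(z_\ell)+b_{\ell+1},\qquad x=z_{L+1}+\tau\zeta. \tag{2}
$$

The function $f$ acts componentwise. The last bias is chosen so that $\mathbb Ex=0$, and the others are arbitrary. Define

$$
\Sigma=\mathbb E\,xx^\top,\qquad \bar J=\mathbb E\,x\mathbf c^\top,\qquad \Omega=\Sigma-\bar J\bar J^\top .
$$

The Gaussian model with the same covariances is $\bar J\mathbf c+\Omega^{1/2}Z$. We fix $L$, $M$ and $B\ge1$, and assume the following.

- **(A1)** All widths, including $N$, are at most $BD$. Moreover $\|F_\ell\|\le B$ and $0\le\tau\le B$.
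- **(A2)** $f$ is $B$-Lipschitz. Either $f'$ is $B$-Lipschitz (the *smooth* case), or $f'$ has total variation at most $B$ (the *kinked* case, which includes ReLU).
- **(A3)** The label is $y=\tilde\phi(\nu)$, where $\tilde\phi:\mathbb R^M\to\mathbb R$ is $B$-Lipschitz and $\nu^m=\tilde w^m\cdot\mathbf c$. The vectors $\tilde w^1,\dots,\tilde w^M$ form a uniformly random orthonormal family, drawn after the generator is fixed.
- **(A4)** $\Omega\succeq B^{-2}I$. This is automatic if $\tau\ge1/B$.

Constants $C$ depend only on $B,L,M$ unless stated otherwise, and may change from line to line.

We call the model a **regular HMM** if $x=f(F\mathbf c)-\mathbb Ef(F\mathbf c)+\tau\zeta$ and, in addition:

- $f$ is $C^2$ and not affine, with $1/B\le f'\le B$ and $|f''|\le B$;
- $F$ has $N\ge D$ unit rows, with $|F_i\cdot F_j|\le B\sqrt{\log D/D}$ for $i\ne j$;
- every set of at most $D/B$ rows has smallest singular value at least $1/2$.

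For large $B$, these conditions on $F$ hold for normalised Hadamard matrices, and with high probability for independent uniform rows at fixed $N/D\ge1$. For a regular HMM we take $D$ large and let constants depend on $f$. Then (A4) holds even at $\tau=0$, after enlarging $B$ (Appendix A 4).

The least-squares estimate of $\mathbf c$ is $Ax$, with $A=\bar J^\top\Sigma^{-1}$. We define the *linear estimates* of the teacher's fields and the *residual variance* by

$$
\hat\nu^m=\tilde w^m\cdot Ax,\qquad s=\frac1D\mathbb E|\mathbf c-Ax|^2=\frac1D\operatorname{tr}\big(I+\bar J^\top\Omega^{-1}\bar J\big)^{-1}. \tag{3}
$$

Since $A\Sigma A^\top\preceq I$ and $\|\bar J\|\le C$, assumption (A4) gives $\|A\|\le B$ and $1/C\le s\le1$.

Our bounds involve a rate $\Delta(\kappa)$, defined for $0<\kappa\le1$. In the smooth case,

$$
\Delta(\kappa)=\kappa\log(e/\kappa).
$$

In the kinked case $\Delta$ is the larger function (A7). It depends only on $B$ and $L$, and still tends to zero with $\kappa$.

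## III. The optimal error of narrow networks

### A. The Linear Sufficiency Property

#### 1. Statement of the Property

**Theorem III.1 (Linear Sufficiency Property).** *Assume (A1)–(A4). Suppose that $\tau\ge1/B$, or that the model is a regular HMM with any $\tau\in[0,B]$. Then for $1\le K\le D$,*

$$
\mathbb E_T\sup_{W\in\mathbb R^{K\times N}}\mathbb E\Big[\mathcal W_1\big(\mathrm{Law}(\nu\mid\hat\nu,Wx),\ \mathcal N(\hat\nu,sI_M)\big)^2\Big]\le C\,\Delta(K/D). \tag{4}
$$

The proof is given in Appendix A. It bounds the supremum by an explicit measurable function of the teacher.

#### 2. Discussion

The GEP asserts that $(\nu,Wx)$ is jointly Gaussian. This cannot hold for all $W$, since a neuron may simply read one pixel. Theorem III.1 identifies what survives without the balance condition. The residual $\nu-\hat\nu$ is uncorrelated with the input by construction. The theorem says that it is also nearly Gaussian and nearly *independent* of every narrow layer. The pre-activations may be far from Gaussian, but they then carry no information on the label beyond $\hat\nu$.

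The mechanism is as follows. Gaussian integration by parts expresses the dependence between a residual and the input through a centred random vector $\xi\in\mathbb R^N$ of bounded length. A random teacher direction is spread over the neurons in every layer of the generator, whatever its weights. As a result, $K$ directions can capture a variance of at most $C\Delta(K/D)$ from $\xi$. The dependence among the student's own neurons never enters.

Some of the hypotheses are clearly needed. If $F=I$, $\tau=0$, $f$ is invertible and the teacher is a coordinate vector, then one pixel determines the label. The teacher therefore cannot be arbitrary. If $f=\operatorname{sgn}$ and $\tau=0$, the input takes finitely many values. One generic projection then determines it, and width is no restriction at all.

### B. The Gaussian floor

Let $\bar\phi(u)=\mathbb E\tilde\phi(u+\sqrt sZ)$. The predictor $\bar\phi(\hat\nu)$ has $M$ first-layer neurons. We denote its test error by $\epsilon_{\rm lin}$, and set

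$$
\epsilon_G(s)=\tfrac12\mathbb E\Big[\tilde\phi\big(\sqrt{1-s}\,Z'+\sqrt s\,Z\big)-\bar\phi\big(\sqrt{1-s}\,Z'\big)\Big]^2. \tag{5}
$$

This is the asymptotic Bayes error of the Gaussian model.

**Corollary III.2.** *Under the assumptions of Theorem III.1, for $M\le K\le D$ we have $\epsilon_K^*\le\epsilon_{\rm lin}$ and*

$$
\mathbb E_T[\epsilon_{\rm lin}-\epsilon^*_K]\le C\,\Delta(K/D).
$$

*If $D\to\infty$ with $M\le K=o(D)$, then $\epsilon_K^*-\epsilon_G(s)\to0$ in probability.*

For narrow networks, the generator thus matters only through the number $s$. Depth placed after a narrow first layer can improve the approximation of $\bar\phi$, but it cannot unfold the manifold.

## IV. Networks of extensive width

### A. The gain from $K$ neurons

The rate in Corollary III.2 is exact, from two neurons up to $K=D$.

**Theorem IV.1.** *Consider a regular HMM with $0\le\tau\le\tau_0$, where $\tau_0>0$ depends only on $f$. Let $M=1$ and $y=\nu$, so that $\epsilon_G(s)=s/2$. Then for $2\le K\le D$,*

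$$
\frac1C\,\frac KD\log\frac{eD}K\ \le\ \frac s2-\mathbb E_T\,\epsilon_K^*\ \le\ C\,\frac KD\log\frac{eD}K. \tag{6}
$$

The proof is given in Appendix B. The lower bound uses one neuron for $\hat\nu$ and localises each of the others on a single pixel. The order of the optimal gain is thus achieved by maximally unbalanced weights. In this model the floor is beaten by a non-vanishing amount if and only if $K$ is of order $D$.

### B. Wide networks near their initialisation

Now consider a student with a fixed number $L'$ of hidden layers,

$$
h_0=x,\qquad p_\ell=W_\ell(h_{\ell-1}-\mu_{\ell-1})+\beta_\ell,\qquad h_\ell=g(p_\ell),\qquad \phi_\theta=v\cdot h_{L'}+v_0. \tag{7}
$$

Both $g$ and $g'$ are $B$-Lipschitz. The widths $n_0=N,n_1,\dots,n_{L'}$ lie in $[D/B,BD]$. Initially $\beta_\ell=0$, and $W_\ell^0$ has independent $\mathcal N(0,1/n_{\ell-1})$ entries, independent of the teacher. The vector $\mu_\ell$ is the mean of $h_\ell$ at initialisation and is then held fixed.

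For a constant $B'$, let $\Theta_K$ be the set of parameters satisfying

$$
\|W_\ell\|\le B',\qquad |v|\le B',\qquad \sum_\ell\big(\|W_\ell-W_\ell^0\|_F^2+|\beta_\ell|^2\big)\le K. \tag{8}
$$

Since $\|W^0_\ell\|_F^2$ is of order $D$, the ratio $K/D$ measures the squared relative displacement.

**Theorem IV.2.** *Assume (A1)–(A4), with $\tau=0$ allowed. For $1\le K\le D$, averaging over teacher and initialisation,*

$$
\mathbb E_{T,W^0}\sup_{\theta\in\Theta_K}\big(\epsilon_{\rm lin}-\epsilon_g(\phi_\theta)\big)_+\le C\big[\Delta(K/D)^{1/2}+\Delta(1/D)^{1/4}\big], \tag{9}
$$

*where $C$ also depends on $L'$ and $B'$. Moreover, $\epsilon_{\rm lin}-\epsilon_G(s)\to0$ in probability as $D\to\infty$.*

The proof is given in Appendix C. The squared displacement plays the role that width played in Sec. III. Its scale is again sharp. In the setting of Theorem IV.1 with $\tau=0$ and $g$ not affine, there are two-layer networks of width $O(D)$, bounded norms and squared displacement $O(D)$ that beat the floor by a constant (Appendix B).

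**Corollary IV.3.** *In the setting of Theorem IV.2, let $\dot\theta=-\nabla\mathcal E(\theta)$, where $\mathcal E\ge0$ is any $C^1$ loss with $\mathcal E(\theta_0)\le B$. The loss may depend on the teacher and on any number of samples. Let $t_D=o(D)$. With probability tending to one,*

$$
\epsilon_g(\phi_{\theta_t})\ge\epsilon_G(s)-o(1)
$$

*simultaneously at all times $t\le t_D$ at which $\|W_\ell\|\le B'$ for all $\ell$ and $|v|\le B'$.*

*Proof.* By Cauchy–Schwarz, $|\theta_t-\theta_0|^2\le t\int_0^t|\nabla\mathcal E|^2\le t\,\mathcal E(\theta_0)$. Apply Theorem IV.2 with $K=1+\lceil Bt_D\rceil$ and use Markov's inequality. ∎

In these units, the equations of motion of [1] describe times of order one. While the norms stay bounded, beating the Gaussian model takes longer by at least a factor of order $D$. This is a rigorous form, at any fixed depth, of the observation that higher-order statistics are exploited late [10].

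## V. Concluding perspectives

For random teachers and spectrally bounded generators, the Gaussian model gives the exact limit of all narrow networks on noisy data. Going below this limit requires an extensive number of features. Several questions remain open.

*Discontinuous folding.* Our proofs use Lipschitz generators. They do not cover $f=\operatorname{sgn}$, even with input noise.

*Crossing the floor by training.* Corollary IV.3 is a lower bound on time. We have not shown when, or whether, gradient flow finds the networks of Theorem IV.1.

*The full width–error curve.* Equation (6) gives the order of the gain. Its exact value at $K=\kappa D$ is unknown.

*Structured tasks.* A teacher aligned with a few neurons of the generator escapes the theorem. The advantage of narrow non-linear predictors over $\bar\phi(\hat\nu)$ could serve as a measure of such alignment.

## Appendix A: The Linear Sufficiency Property

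### 1. Gaussian tools

We use the following standard facts [17], for a standard Gaussian vector $\omega$ and functions in the Gaussian Sobolev space $H^1$. The Poincaré inequality reads $\mathbb E|\xi-\mathbb E\xi|^2\le\mathbb E\|\nabla\xi\|_F^2$. The divergence $\delta Y=\omega\cdot Y-\operatorname{div}Y$ of a vector field satisfies

$$
\mathbb E[\Psi\,\delta Y]=\mathbb E[Y\cdot\nabla\Psi],\qquad \mathbb E(\delta Y)^2\le\mathbb E|Y|^2+\mathbb E\|\nabla Y\|_F^2. \tag{G1}
$$

Let $\omega_t=e^{-t}\omega+\sqrt{1-e^{-2t}}\,\omega'$, with $\omega'$ an independent copy. For a centred Lipschitz function $r$,

$$
\mathbb E[r\Psi]=\mathbb E[U\cdot\nabla\Psi],\qquad U(\omega)=\int_0^\infty e^{-t}\,\mathbb E_{\omega'}\nabla r(\omega_t)\,dt. \tag{G2}
$$

Finally, for a 1-Lipschitz $\psi:\mathbb R^M\to\mathbb R$, define

$$
S(u,r)=\int_0^\infty e^{-t}\,\mathbb E\nabla\psi\big(u+e^{-t}r+\sqrt{s(1-e^{-2t})}\,Z\big)\,dt .
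$$

This function solves Stein's equation

$$
\psi(u+r)-\mathbb E\psi(u+\sqrt sZ)=r\cdot S-s\operatorname{div}_rS. \tag{G3}
$$

We have $|S|\le1$. Integration by parts in $Z$ shows that the first derivatives of $S$ in $u$ and $r$ are bounded by $C$.

### 2. A random direction is spread over the neurons

For a random vector $\xi$, let

$$
V_K(\xi)=\sup_\Pi\mathbb E|\Pi(\xi-\mathbb E\xi)|^2,
$$

where $\Pi$ ranges over orthogonal projections of rank at most $K$. This is the sum of the $K$ largest eigenvalues of $\operatorname{Cov}\xi$. Its square root is a seminorm, is bounded by the $L^2$ norm, and decreases under conditional expectation.

A *gated product* is a matrix

$$
H(\omega)=M_0\operatorname{diag}(d_1(\omega))M_1\cdots\operatorname{diag}(d_k(\omega))M_k
$$

with $D$ columns and a bounded number of factors. We require that all dimensions are at most $BD$, that the $M_j$ are fixed with $\|M_j\|\le C$, and that $\|d_j\|_\infty\le C$. Each gate $d_j$ is $\Lambda$-Lipschitz for the Euclidean norms.

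**Lemma A.1.** *Let $H$ be a gated product, let $w$ be uniform on the unit sphere of $\mathbb R^D$, and put $\kappa=K/D\le1$. Then*

$$
\mathbb E_wV_K(Hw)\le\mathbb E_w\sup_\Pi\mathbb E\|\Pi\nabla(Hw)\|_F^2\le C\Lambda^2\kappa\log(e/\kappa).
$$

*Proof.* First let $\eta=H'w$ for any fixed matrix $H'$ with $\|H'\|\le C$ and at most $BD$ rows. Each coordinate satisfies $\Pr(\eta_i^2>t)\le2e^{-tD/C}$. Choosing $t=(C/D)\log(e/\kappa)$ gives

$$
Kt+\mathbb E_w\sum_i(\eta_i^2-t)_+\le C\kappa\log(e/\kappa). \tag{A5}
$$

The first inequality of the lemma is the Poincaré inequality. For the second, the product rule gives

$$
\nabla(Hw)=\sum_jP_j\operatorname{diag}(\eta_j)\nabla d_j .
$$

Here $P_j$ is the product of the factors to the left of gate $j$, and $\eta_j$ is the product of those to its right, applied to $w$. The weights $\alpha_i=|\Pi P_je_i|^2$ satisfy $\alpha_i\le C$ and $\sum_i\alpha_i\le CK$. Hence

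$$
\|\Pi P_j\operatorname{diag}(\eta_j)\nabla d_j\|_F^2\le\Lambda^2\sum_i\alpha_i\eta_{j,i}^2\le C\Lambda^2\Big(Kt+\sum_i(\eta_{j,i}^2-t)_+\Big).
$$

The right-hand side does not depend on $\Pi$. Apply (A5) at each fixed $\omega$. ∎

The Jacobian of the generator is

$$
J(\mathbf c)=F_{L+1}\operatorname{diag}(f'(z_L))F_L\cdots\operatorname{diag}(f'(z_1))F_1. \tag{A6}
$$

In the smooth case it is a gated product with $\Lambda\le C$. In the kinked case we approximate it by one.

**Lemma A.2.** *In the kinked case, for every $\varepsilon>0$ there is a gated product $J'$ with $\mathbb E\|J-J'\|_F^2\le\varepsilon D$. Its gates are bounded by $B$, and their Lipschitz constant $\Lambda(\varepsilon)\ge1$ depends only on $\varepsilon,B,L$.*

*Proof.* We approximate $J_\ell=\nabla z_\ell$ by induction, starting from $J_1'=F_1$. Suppose that $\mathbb E\|J_\ell-J'_\ell\|_F^2\le\varepsilon'D$, with gates of Lipschitz constant $\Lambda'\ge1$.

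Let $q$ be the moving average of $f'$ over windows of length $\lambda$. Then $|q|\le B$ and $q$ is $2B/\lambda$-Lipschitz. The function $k=(f'-q)^2$ has integral at most $2B^2\lambda$. Set $J'_{\ell+1}=F_{\ell+1}\operatorname{diag}(q(z_\ell))J_\ell'$. Then

$$
\mathbb E\|J_{\ell+1}-J'_{\ell+1}\|_F^2\le C\varepsilon'D+C\sum_i\mathbb E\,k(z_{\ell,i})|\nabla z_{\ell,i}|^2 .
$$

Let $Y_i$ be the $i$th row of $J'_\ell$. Replacing one factor $\nabla z_{\ell,i}$ by $Y_i$ changes the last sum by at most $C\sqrt{\varepsilon'}D$. Write $\bar k(z)=\int_{-\infty}^zk$. By (G1), the modified sum equals

$$
\sum_i\mathbb E[\bar k(z_{\ell,i})\,\delta Y_i]\le C\lambda\sqrt D\Big(\mathbb E\|J'_\ell\|_F^2+\sum_{j=1}^D\mathbb E\|\partial_jJ'_\ell\|_F^2\Big)^{1/2}\le C\lambda\Lambda'D .
$$

We used $\|\partial_jJ'_\ell\|_F\le C\Lambda'$, which holds because the derivative of a gate has Euclidean norm at most $\Lambda'$. Choose first $\varepsilon'$ and then $\lambda$ small. ∎

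In the kinked case we define

$$
\Delta(\kappa)=\inf_{\varepsilon>0}\big[\varepsilon+\Lambda(\varepsilon)^2\kappa\log(e/\kappa)\big]. \tag{A7}
$$

### 3. Integration by parts for the residual

Take $\omega=(\mathbf c,\zeta)$. Put $a^m=A^\top\tilde w^m$ and $r=\nu-\hat\nu$, so that $\hat\nu^m=a^m\cdot x$. The field (G2) associated with $r^m$ is $U^m=(U^m_c,-\tau a^m)$, where

$$
U_c^m=\int_0^\infty e^{-t}\,\mathbb E_{\mathbf c'}\big[I-J(\mathbf c_t)^\top A^\top\big]\tilde w^m\,dt .
$$

The derivatives of $x$ and of $\nu^n$ along $U^m$ are

$$
\xi^m=J(\mathbf c)U_c^m-\tau^2a^m,\qquad T^{mn}=\tilde w^n\cdot U_c^m. \tag{A8}
$$

These quantities are bounded by $C$ and do not depend on $\zeta$. By (G2) and the definition of $A$,

$$
\mathbb E\xi^m=\mathbb E[r^mx]=0,\qquad \mathbb ET^{mn}=\mathbb E[r^m\nu^n]=\tilde w^n\cdot\operatorname{Cov}(\mathbf c-Ax)\,\tilde w^m .
$$

Define $\gamma^2=\mathbb E\|T-sI\|_F^2+\sum_mV_1(\xi^m)$.

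**Lemma A.3.** *Under (A1)–(A4),*

$$
\mathbb E_TV_K(\xi^m)\le C\Delta(K/D),\qquad \mathbb E_T\gamma^2\le C\Delta(1/D).
$$

*The first bound persists if $\xi^m$ is multiplied on the left by a fixed number of teacher-independent bounded matrices and bounded $C$-Lipschitz gates, of dimensions at most $BD$. In the smooth case it also holds for $\sup_\Pi\mathbb E\|\Pi\nabla\xi^m\|_F^2$.*

*Proof.* In the smooth case, each of these vectors, and also $U^m_c$, is an average over $t$ and $\omega'$ of a sum of gated products in $(\omega,\omega')$, applied to $\tilde w^m$. The bounds follow from Lemma A.1 and convexity.

In the kinked case, replace $J$ by $J'$. Since $\mathbb E_T|H\tilde w^m|^2=\|H\|_F^2/D$ for any fixed $H$, this changes each vector by at most $C\varepsilon$ in mean square. Apply Lemma A.1 and optimise over $\varepsilon$.

Finally, $\operatorname{Var}T^{mn}\le V_1(U_c^m)$. Also $\mathbb ET^{mn}$ is a bounded bilinear form in random orthonormal vectors, whose matrix has normalised trace $s$. Thus $\mathbb E_T\|\mathbb ET-sI\|_F^2\le C/D$. ∎

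### 4. Non-degeneracy of the regular HMM

Let $z=F\mathbf c$ and $\rho=FF^\top$. For a function $q$ with normalised Hermite coefficients $q_k$,

$$
\operatorname{Cov}q(z)=\sum_{k\ge1}q_k^2\,\rho^{\circ k}, \tag{A9}
$$

where $\circ$ denotes entrywise powers. All terms are positive semidefinite. Bounding row sums gives $\|\rho^{\circ k}-I\|=o(1)$, uniformly in $k\ge3$.

Neither $f$ nor $f'$ is a polynomial, because $f'$ is bounded and not constant. Hence $\operatorname{Cov}f'(z)\succeq I/C$. The matrix $\Omega-\tau^2I$ is the sum (A9) for $f$ without its first term, so (A4) holds as well.

**Lemma A.4.** *For a regular HMM there is $c_0>0$ with the following property. If $\bar W$ has at most $c_0D$ orthonormal rows, the smallest singular value of $R=J^\top\bar W^\top$ is at least $c_0$ with probability at least $1-e^{-c_0D}$.*

*Proof.* We separate nearly sparse and spread vectors, as in [20]. Fix a unit vector $w\in\mathbb R^N$, and let $\mathcal I$ index its $\lfloor D/B\rfloor-1$ largest entries in absolute value. Let $w'$ be its restriction to the other entries, so that $\|w'\|_\infty\le C/\sqrt D$. We have $J^\top w=F^\top(f'(z)\odot w)$, where $\odot$ is the entrywise product.

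If $|w'|\le c_1$ for a sufficiently small constant $c_1$, then for every $\mathbf c$,

$$
|J^\top w|\ge\frac{|w-w'|}{2B}-B^2c_1\ge\frac1{4B}.
$$

Otherwise, let $Q$ project onto the orthogonal complement of the rows indexed by $\mathcal I$. Then $|J^\top w|\ge G(\mathbf c):=|QF^\top(f'(z)\odot w')|$, and $G$ is $C/\sqrt D$-Lipschitz. For $i\notin\mathcal I$ we have $|QF_i|\ge1/2$. The Schur product theorem gives

$$
\mathbb EG^2\ge w'^\top\big[(FQF^\top)\circ\operatorname{Cov}f'(z)\big]w'\ge\frac1C\sum_iw_i'^2|QF_i|^2\ge\frac{c_1^2}{4C}.
$$

By Gaussian concentration, in both cases $\Pr(|J^\top w|\le c_2)\le e^{-c_2D}$ for some $c_2>0$.

The unit sphere of a $k$-dimensional row space has a $c_2/(2B^2)$-net of size $C^k$. Since $\|J\|\le B^2$, a union bound finishes the proof. ∎

### 5. Proof of Theorem III.1

Fix the teacher and $W$. Let $\Pi$ project onto the span of the rows of $W$ and the vectors $a^m$. Its rank is at most $K+M$, and conditioning on $(\hat\nu,Wx)$ is the same as conditioning on $\Pi x$. Passing from rank $K$ to rank $K+M$ costs at most a factor $M+1$ in Lemma A.3.

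We shall construct small fields $Y^m=(Y_c^m,Y_\zeta^m)$ such that the derivative of $\Pi x$ along $U^m-Y^m$ vanishes identically. The derivative of $\hat\nu$ then vanishes too, and that of $r^n$ is $T^{mn}-\tilde w^n\cdot Y^m_c$.

**Reduction to the fields $Y^m$.** Let $\psi$ be 1-Lipschitz, let $S=S(0,r)$, and let $\chi$ be a smooth compactly supported function of $\Pi x$. Applying (G1) and (G2) to $\chi S_m$ gives

$$
\mathbb E\big[(r^m-\delta Y^m)\chi S_m\big]=\sum_n\mathbb E\big[\chi\,(T^{mn}-\tilde w^n\cdot Y_c^m)\,\partial_{r^n}S_m\big].
$$

No derivative of $\chi$ appears, so the identity holds conditionally on $\Pi x$. Sum over $m$, use (G3), and take the supremum over a countable dense set of functions $\psi$. We obtain

$$
\mathcal W_1\big(\mathrm{Law}(r\mid\Pi x),\mathcal N(0,sI)\big)\le C\,\mathbb E\Big[\|T-sI\|_F+\sum_m\big(|Y^m|+|\delta Y^m|\big)\,\Big|\,\Pi x\Big].
$$

By translation, the left-hand side is the distance in (4). Jensen's inequality yields

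$$
\mathbb E\,\mathcal W_1^2\le C\gamma^2+C\sum_m\mathbb E\big[|Y^m|^2+(\delta Y^m)^2\big]. \tag{A10}
$$

**The case $\tau\ge1/B$.** Take $Y^m=(0,\Pi\xi^m/\tau)$. The derivative of $\Pi x$ along this field is $\Pi\xi^m$, as required. Since $\xi^m$ does not depend on $\zeta$, integration by parts in $\zeta$ alone gives $\delta Y^m=\zeta\cdot\Pi\xi^m/\tau$, with no regularity needed in $\mathbf c$. Using $\mathbb E\xi^m=0$,

$$
\mathbb E(\delta Y^m)^2=\mathbb E|Y^m|^2\le B^2V_{K+M}(\xi^m).
$$

This bound is independent of $W$. Together with (A10) and Lemma A.3 it proves (4).

**The regular HMM.** We may assume $K+M\le c_0D$, since the left-hand side of (4) is always at most $C$. Write $\Pi=\bar W^\top\bar W$ with orthonormal rows, and let $R=J^\top\bar W^\top$.

The smallest singular value of $R$ is $C$-Lipschitz in $\mathbf c$. Let $\vartheta\in[0,1]$ be a Lipschitz function of it, equal to $0$ below $c_0/2$ and to $1$ above $c_0$. Dropping the index $m$, set

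$$
Y=(1-\vartheta)U+\vartheta\,(Y_0,0),\qquad Y_0=R(R^\top R)^{-1}\bar W\xi .
$$

The derivative of $\bar Wx$ along $U-Y$ is $\vartheta(\bar W\xi-R^\top Y_0)=0$.

For fixed vectors $p$ and $q$, the derivatives in $\mathbf c$ are

$$
\nabla(Rp)=F^\top\operatorname{diag}\big(f''(z)\odot\bar W^\top p\big)F,\qquad \nabla(R^\top q)=\bar W\operatorname{diag}\big(f''(z)\odot Fq\big)F .
$$

Their Frobenius norms are at most $C|p|$ and $C|q|$. Where $\vartheta>0$ we have $\|(R^\top R)^{-1}\|\le C$, so the product rule gives

$$
|Y_0|+\|\nabla Y_0\|_F\le C\big(|\Pi\xi|+\|\Pi\nabla\xi\|_F\big).
$$

The same calculation gives $\|\nabla U\|_F\le C$. The terms containing $1-\vartheta$ or $\nabla\vartheta$ are therefore bounded, and they vanish almost everywhere outside the exceptional event of Lemma A.4. By (G1) and the Poincaré inequality,

$$
\mathbb E\big[|Y|^2+(\delta Y)^2\big]\le Ce^{-c_0D}+C\,\mathbb E\|\Pi\nabla\xi\|_F^2 .
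$$

Take the supremum over $\Pi$, and apply (A10) and Lemma A.3. ∎

### 6. Proof of Corollary III.2

The predictor $\bar\phi(\hat\nu)$ is admissible in (1), so $\epsilon_K^*\le\epsilon_{\rm lin}$. For any $W$, let $\hat y=\mathbb E[y\mid\hat\nu,Wx]$. Then for any $\Phi$,

$$
\mathbb E[y-\Phi(Wx)]^2\ge\mathbb E[y-\hat y]^2=2\epsilon_{\rm lin}-\mathbb E[\hat y-\bar\phi(\hat\nu)]^2\ge2\epsilon_{\rm lin}-B^2\,\mathbb E\,\mathcal W_1^2 .
$$

Theorem III.1 gives the first claim.

It remains to show that $\epsilon_{\rm lin}-\epsilon_G(s)\to0$. This step uses only (A1)–(A4). Let $\varphi(p,q)=\mathbb Ee^{ip\cdot r+iq\cdot\hat\nu}$. Since $\mathbb E(a^n\cdot\xi^m)^2\le C\gamma^2$, identity (G2) gives

$$
\nabla_p\varphi=-sp\,\varphi+O\big(\gamma(|p|+|q|)\big).
$$

By Lemma A.3, $\gamma\to0$ in probability. Hence $\varphi(p,q)=e^{-s|p|^2/2}\varphi(0,q)+o(1)$. Taking $p=q$ and using $r+\hat\nu\sim\mathcal N(0,I)$ gives $\varphi(0,q)=e^{-(1-s)|q|^2/2}+o(1)$.

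Thus $r$ and $\hat\nu$ are asymptotically independent Gaussians with variances $s$ and $1-s$. They are centred $C$-Lipschitz functions of $\omega$, so their fourth moments are bounded. The claim follows by uniform integrability. ∎

## Appendix B: The gain from $K$ neurons

*Proof of Theorem IV.1.* For a linear teacher, $\mathbb E_T\epsilon_{\rm lin}=\frac12\mathbb E_T\mathbb Er^2=s/2$. The upper bound is therefore Corollary III.2. We prove the lower bound in three steps.

**A scalar feature.** There is a bounded continuous function $\psi$ such that, for each pixel,

$$
\mathbb E[\psi(x_i)z_i^k]=0\quad(k=0,1,2,3),\qquad \mathbb E[\psi(x_i)x_i]=1. \tag{B1}
$$

Indeed, at $\tau=0$ the variables $1,z_i,z_i^2,z_i^3,x_i$ are linearly independent. Since $f$ is a homeomorphism, bounded continuous functions of $x_i$ are dense in $L^2(z_i)$. We can therefore choose five such functions whose matrix of inner products with these variables is invertible. By continuity, its inverse stays bounded for $\tau\le\tau_0$. Solving the linear system gives (B1), with $\sigma^2:=\mathbb E\psi(x_i)^2\in[1/C,C]$.

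**The predictor.** Let $a=A^\top\tilde w$, and let $\mathcal I$ index its $K-1$ largest entries in absolute value. Set $\pi=\sum_{i\in\mathcal I}a_i\psi(x_i)$.

By (B1), $\psi(x_i)$ is uncorrelated with $\mathbf c$. For $j\neq i$, the Hermite expansion shows that its covariances with $x_j$ and with $\psi(x_j)$ are $O(\rho_{ij}^4)$. These off-diagonal covariances form matrices of norm $O(\log^2D/D)$. Since $|a_{\mathcal I}|\ge|a|/\sqrt N$, we obtain

$$
\mathbb E[r\pi]=-(1+o(1))|a_{\mathcal I}|^2,\qquad \mathbb E\pi^2=(1+o(1))\sigma^2|a_{\mathcal I}|^2 .
$$

The predictor $\hat\nu-\pi/\sigma^2$ uses $K$ first-layer neurons. Its error is

$$
\tfrac12\mathbb E(r+\pi/\sigma^2)^2=\epsilon_{\rm lin}-(1+o(1))\frac{|a_{\mathcal I}|^2}{2\sigma^2}. \tag{B2}
$$

**The largest entries of $a$.** We have $A=\mathbb E[f'(z_i)]\,F^\top\Sigma^{-1}$ and $\|\Sigma\|\le C$. Hence $\|A\|_F^2\ge D/C$, while $\|A\|\le C$.

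The restricted invertibility theorem [21] states that a matrix $A$ with $N$ columns has $\lfloor\|A\|_F^2/(4\|A\|^2)\rfloor$ columns whose Gram matrix is at least $\|A\|_F^2/(4N)$ times the identity. Thus some $n\ge D/C$ coordinates of $A^\top Z$ have covariance at least $I/C$.

The sum of the $k$ largest squared entries of a vector is convex and homogeneous of degree two. By Jensen's inequality, its mean for $A^\top Z$ is at least $1/C$ times its mean for $n$ independent standard Gaussians. For $k\le n$, splitting these into $k$ blocks and taking the maximum in each shows that the latter is at least $k\log(en/k)/C$.

Write $Z=|Z|\tilde w$, where the two factors are independent, and take $k=\min(K-1,n)$. This gives

$$
\mathbb E_T|a_{\mathcal I}|^2\ge\frac1C\,\frac KD\log\frac{eD}K ,
$$

which together with (B2) proves (6). ∎

*A two-layer realisation.* Let $\tau=0$ and let $\mathcal I$ contain all pixels. The predictor in (B2) is then $\sum_ia_iq(x_i)$ for a fixed function $q$. Its mean gain is bounded below by a constant, since $\mathbb E_T|a|^2\ge1/C$.

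If $g$ is Lipschitz and not affine, some difference $g(\cdot+u)-g(\cdot)$ is bounded and non-constant. Networks with such an activation are dense in $L^2$ of any finite measure [22]. Hence $q$ can be approximated in $L^2(x_i)$ by a fixed finite combination $q'$ of $g$-neurons. By (A9) and $\|\rho^{\circ k}\|\le\|\rho\|$,

$$
\operatorname{Var}\sum_ia_i(q-q')(x_i)\le C\|q-q'\|_{L^2}^2 .
$$

After adjusting the output bias, a constant gain remains. The first layer is a stack of finitely many multiples of the identity, with bounded biases. The network thus has width $O(D)$, bounded norms and squared displacement $O(D)$.

## Appendix C: Wide networks

**Lemma C.1.** *Under (A1)–(A4), every Lipschitz predictor $\phi$ of class $C^1$ satisfies*

$$
\epsilon_g(\phi)\ge\epsilon_{\rm lin}-C\gamma-C\sum_m\mathbb E|\nabla\phi(x)\cdot\xi^m| .
$$

*Proof.* Put $\chi=\phi(x)-\bar\phi(\hat\nu)$, viewed as a function of $x$. Applying (G3) to $\tilde\phi$ gives $y-\bar\phi(\hat\nu)=r\cdot S-s\operatorname{div}_rS$, where $S=S(\hat\nu,r)$ and its derivatives are bounded by $C$.

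Along $U^m$, the derivatives of $\hat\nu^n$ and $r^n$ are $a^n\cdot\xi^m$ and $T^{mn}-a^n\cdot\xi^m$. In $L^2$, they are within $C\gamma$ of $0$ and of $s\mathbf 1_{m=n}$ respectively. Applying (G2) to $\chi S_m$ therefore gives

$$
\big|\mathbb E[(y-\bar\phi(\hat\nu))\chi]\big|\le C\gamma(\mathbb E\chi^2)^{1/2}+C\gamma+C\sum_m\mathbb E|\nabla\phi\cdot\xi^m| .
$$

Insert this into the identity $\epsilon_g(\phi)=\epsilon_{\rm lin}+\frac12\mathbb E\chi^2-\mathbb E[(y-\bar\phi(\hat\nu))\chi]$. Minimise over $\mathbb E\chi^2$ and use $\gamma\le C$. ∎

*Proof of Theorem IV.2.* The limit of $\epsilon_{\rm lin}$ was obtained in Appendix A 6. To prove (9), fix $m$ and propagate $\xi_0=\hat\xi_0=\xi^m$ through the initial and the trained network:

$$
\eta_\ell=W_\ell^0\xi_{\ell-1},\qquad \xi_\ell=g'(p^0_\ell)\odot\eta_\ell,\qquad \hat\xi_\ell=g'(p_\ell)\odot W_\ell\hat\xi_{\ell-1}.
$$

Then $\nabla\phi_\theta\cdot\xi^m=v\cdot\hat\xi_{L'}$. In estimates made at fixed $W^0$, constants may depend polynomially on $\max_\ell\|W^0_\ell\|$. All moments of this quantity are bounded.

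**Step 1: comparison with the initial network.** Let $\theta\in\Theta_K$ and $X_\ell=W_\ell-W_\ell^0$. We have

$$
p_\ell-p_\ell^0=W_\ell(h_{\ell-1}-h^0_{\ell-1})+X_\ell(h^0_{\ell-1}-\mu_{\ell-1})+\beta_\ell .
$$

The Poincaré inequality gives $\|\operatorname{Cov}h^0_{\ell-1}\|\le C$. By induction, $\mathbb E|p_\ell-p^0_\ell|^2\le CK$. Next,

$$
\hat\xi_\ell-\xi_\ell=g'(p_\ell)\odot\big[W_\ell(\hat\xi_{\ell-1}-\xi_{\ell-1})+X_\ell\xi_{\ell-1}\big]+\big(g'(p_\ell)-g'(p^0_\ell)\big)\odot\eta_\ell .
$$

The matrix $X_\ell^\top X_\ell$ has norm at most $C$ and trace at most $K$. Therefore

$$
\mathbb E|X_\ell\xi_{\ell-1}|^2\le C|\mathbb E\xi_{\ell-1}|^2+CV_K(\xi_{\ell-1}).
$$

The same bound holds for $\mathbb E(v\cdot\xi_{L'})^2$, with $\xi_{L'}$ on the right. Since $g'$ is bounded and Lipschitz, with $t$ as in (A5),

$$
\mathbb E\big|(g'(p_\ell)-g'(p_\ell^0))\odot\eta_\ell\big|^2\le CN_\ell,\qquad N_\ell:=Kt+\mathbb E\sum_i(\eta_{\ell,i}^2-t)_+ .
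$$

Iterating over the layers gives

$$
\sup_{\theta\in\Theta_K}\mathbb E(\nabla\phi_\theta\cdot\xi^m)^2\le C\sum_{\ell=0}^{L'}\big(|\mathbb E\xi_\ell|^2+V_K(\xi_\ell)\big)+C\sum_{\ell=1}^{L'}N_\ell. \tag{C1}
$$

Each $\eta_\ell$ is a bounded, teacher-independent matrix applied to $\tilde w^m$. By (A5) and Lemma A.3, the teacher averages of $N_\ell$ and $V_K(\xi_\ell)$ are at most $C\Delta(K/D)$.

**Step 2: random layers keep the means small.** We know that $\mathbb E\xi_0=0$. Fix the teacher and the layers before $\ell$. Write $\xi=\xi_{\ell-1}$ and $h=h^0_{\ell-1}-\mu_{\ell-1}$. Let $(\xi',h')$ be their values on an independent sample, and let $Q$ project onto the span of $h$ and $h'$.

For a row $w$ of $W_\ell^0$, the vector $(I-Q)w$ is centred and independent of $Qw$. Splitting $w$ in this way gives

$$
\Big|\mathbb E_w\big[g'(w\cdot h)\,g'(w\cdot h')\,(w\cdot\xi)(w\cdot\xi')\big]\Big|\le\frac{B^2}{n_{\ell-1}}\big(|\xi\cdot\xi'|+2|Q\xi||Q\xi'|\big).
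$$

Summing over the $n_\ell$ rows and averaging over both samples,

$$
\mathbb E_{W^0_\ell}|\mathbb E\xi_\ell|^2\le B^4\,\mathbb E\big[|\xi\cdot\xi'|+2|Q\xi||Q\xi'|\big].
$$

The projection $Q$ has rank at most two and does not depend on the teacher. Hence $\mathbb E_T|Q\xi|^2\le C/D$, and likewise for $\xi'$. Furthermore,

$$
\mathbb E|\xi\cdot\xi'|\le\|\mathbb E\xi\xi^\top\|_F\le|\mathbb E\xi|^2+C\,V_1(\xi)^{1/2}.
$$

By Lemma A.3 and induction on $\ell$,

$$
\mathbb E_{T,W^0}|\mathbb E\xi_\ell|^2\le C\Delta(1/D)^{1/2}.
$$

Take the square root of (C1) and average by Cauchy–Schwarz. Lemma C.1 and the bound on $\gamma$ in Lemma A.3 then give (9). ∎
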